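\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\ltlX}{\mathsf{X}}
\DeclareMathOperator{\ltlY}{\mathsf{Y}}
\DeclareMathOperator{\ltlF}{\mathsf{F}}
\DeclareMathOperator{\ltlG}{\mathsf{G}}
\newcommand{\ltlU}{\mathbin{\mathsf{U}}}
\newcommand{\ltlS}{\mathbin{\mathsf{S}}}
\newcommand{\ltlW}{\mathbin{\mathsf{W}}}
\newcommand{\ltlM}{\mathbin{\mathsf{M}}}
\newcommand{\ltlR}{\mathbin{\mathsf{R}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\id}{id}
\newcommand{\step}{\mathsf{step}}
\newcommand{\cnt}[1]{\lVert #1 \rVert}

\title{Simple Translations From LTL with Past to LDBA and DPA\\ by Counting}
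\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that every formula of linear temporal logic with past has an equivalent limit-deterministic B\"uchi automaton and an equivalent deterministic parity automaton, both of at most doubly exponential size and both constructible on-the-fly. Lidell and Piterman obtained such translations by rewriting formulae. We use different automata, which rest on one observation: a word has only finitely many labellings that obey the one-step laws of the temporal operators, and the true labelling is eventually the lexicographically least of them. To find it, an automaton only has to count the labellings. No fairness conditions are checked and no determinization theorem is used.
\end{abstract}

\section{Introduction}
Since Pnueli~\cite{pnueli} proposed linear temporal logic (\textsf{LTL}) as a specification language, many of its algorithms have started by turning a formula into an $\omega$-automaton. Probabilistic model checking can work with limit-deterministic B\"uchi automata (LDBA), and reactive synthesis commonly uses deterministic parity automata (DPA). For both types a doubly exponential blowup is unavoidable~\cite{sejk,kv}, so it matters that an algorithm can generate only the states it visits. Adding past operators gives the logic \textsf{pLTL}, in which some properties have exponentially shorter formulae~\cite{markey}.

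The classical route from \textsf{pLTL} to these automata starts with the tableau~\cite{lpz,vw}. This is a non-deterministic automaton that guesses the truth values of all subformulae, and has a fairness condition for each ``until''. One then applies the construction of Courcoubetis and Yannakakis~\cite{cy} to get an LDBA, or those of Safra~\cite{safra} and Piterman~\cite{piterman} to get a DPA. Emerson and Sistla~\cite{es} and Morgenstern and Schneider~\cite{ms08,ms10} determinize the tableau without Safra trees, using the fact that its runs never merge. Their constructions are the closest to the present ones. They still have to search the tree of runs for a fair branch.

A second route works on formulae. Esparza et al.~\cite{eks} decompose an \textsf{LTL} formula according to which subformulae hold infinitely often and which hold almost always. Azzopardi et al.~\cite{alp} extend this to \textsf{pLTL} by rewriting past operators as the word is read. Building on both, Lidell and Piterman~\cite{lp} translate \textsf{pLTL} incrementally to LDBA of doubly exponential size. Their automaton combines a component that tracks the past with three components that verify guessed sets of subformulae. They then obtain DPA of doubly exponential size from a theorem of Esparza et al.~\cite{ekrs}.

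In this paper we prove that these translations exist, for all of \textsf{pLTL}, from three short lemmas. We keep the one-step laws of the tableau and discard its fairness conditions. A word then has a finite number $m$ of consistent labellings, and we show that the true one is eventually the lexicographically least. An automaton that knows $m$ can therefore evaluate the formula. It marks a position, waits until only $m$ candidates for that position remain, reads the answer off the least of them, and starts again. The LDBA learns $m$ by guessing one position. The DPA tries all values of $m$ side by side. The only outside result used is K\"onig's lemma.

Our automata are not those of~\cite{lp}. They have the same guarantees of language, doubly exponential size and incrementality, but their states are made of truth assignments rather than rewritten formulae. Several ingredients are borrowed. The one-step laws are those of~\cite{lpz,vw}. That an ``until'' admits at most two consistent labellings once its operands are fixed is explained in~\cite{ms10}. Waiting and restarting is in the spirit of the breakpoints of Miyano and Hayashi~\cite{mh}, and jumping once the word has stabilized follows~\cite{sejk,eks}. Trees with boundedly many infinite branches are central to the work of K\"ahler and Wilke~\cite{kw}. What we have not found in the literature is the replacement of fairness by a lexicographic choice, and the counting automata that this makes possible.

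Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:encoding} describes labellings and how to follow them along a prefix. Section~\ref{sec:ldba} studies their limit behavior and constructs the LDBA. Section~\ref{sec:dpa} constructs the DPA from the same parts, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}
We write $\mathcal{P}(S)$ for the power set of $S$ and $[k]$ for $\{1,\dots,k\}$. The domain and range of a binary relation $R$ are $\dom R$ and $\ran R$, and $\id(S)$ is the identity relation on $S$. ``Almost all'' means all but finitely many.

\subsection{Infinite Words and \texorpdfstring{$\omega$}{Omega}-automata}
A \emph{word} is an infinite sequence $w=\sigma_0,\sigma_1,\dots$ of letters from a finite alphabet $\Sigma$. An \emph{automaton} $\mathcal{A}=(Q,q_0,\delta,\alpha)$ consists of a finite set of states, an initial state, a transition function $\delta:Q\times\Sigma\to\mathcal{P}(Q)$ and an acceptance condition. A \emph{run} on $w$ is a sequence $q_0,q_1,\dots$ with $q_{t+1}\in\delta(q_t,\sigma_t)$, and $q_t$ is its state \emph{at time} $t$. The language $\mathcal{L}(\mathcal{A})$ is the set of words that have an accepting run.

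In a \emph{B\"uchi} automaton $\alpha\subseteq Q$, and a run is accepting if it visits $\alpha$ infinitely often. It is an LDBA if $Q$ is a disjoint union $Q_{nd}\cup Q_d$ where $\alpha\subseteq Q_d$ and every state of $Q_d$ has, for each letter, exactly one successor, again in $Q_d$. An LDBA is \emph{initial-deterministic} if every state of $Q_{nd}$ has, for each letter, exactly one successor in $Q_{nd}$. In a DPA every state has exactly one successor for each letter, and $\alpha:Q\to\mathbb{N}$ assigns \emph{priorities}. Its run is accepting if the least priority seen infinitely often is even.

\subsection{Linear Temporal Logic with Past}
Let $\mathit{AP}$ be a finite set of propositions and $\Sigma=\mathcal{P}(\mathit{AP})$. Formulae of \textsf{pLTL} are built from $\top$, $\bot$ and the propositions with $\neg,\land,\lor$ and the temporal operators $\ltlX,\ltlY,\ltlU,\ltlS$. The Boolean connectives have their usual meaning, and
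\begin{align*}
(w,t)&\models p &&\text{iff } p\in\sigma_t,\\
(w,t)&\models \ltlX\psi &&\text{iff } (w,t+1)\models\psi,\\
(w,t)&\models \ltlY\psi &&\text{iff } t>0 \text{ and } (w,t-1)\models\psi,\\
(w,t)&\models \psi\ltlU\xi &&\text{iff for some } r\ge t,\ (w,r)\models\xi \text{ and } (w,s)\models\psi \text{ whenever } t\le s<r,\\
(w,t)&\models \psi\ltlS\xi &&\text{iff for some } r\le t,\ (w,r)\models\xi \text{ and } (w,s)\models\psi \text{ whenever } r<s\le t.
\end{align*}
We write $w\models\varphi$ for $(w,0)\models\varphi$, and $\mathcal{L}(\varphi)$ for the set of such words. As in~\cite{lp}, the \emph{size} $|\varphi|$ counts the distinct subformulae that are atomic or rooted with a temporal operator.

The other operators of~\cite{lp} can be eliminated without increasing the size, because each needs only one basic temporal operator:
\begin{gather*}
\ltlF\psi=\top\ltlU\psi,\qquad \ltlG\psi=\neg(\top\ltlU\neg\psi),\qquad \psi\ltlM\xi=\xi\ltlU(\psi\land\xi),\\
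\psi\ltlW\xi=\neg(\neg\xi\ltlU(\neg\psi\land\neg\xi)),\qquad \psi\ltlR\xi=\neg(\neg\psi\ltlU\neg\xi).
\end{gather*}
Their past counterparts have $\ltlS$ in place of $\ltlU$, and weak yesterday is $\neg\ltlY\neg\psi$. We do not use negation normal form.

A translation from formulae to automata is \emph{incremental} if the initial state is computed from the formula, and the successors of a state and its acceptance status or priority are computed from the formula, that state and the letter alone. The automaton can then be explored on demand, and no state or transition is ever revised.

\section{Encoding the Formula and Reading a Prefix}
\label{sec:encoding}
For the rest of the paper we fix a formula $\varphi$ and put
\[
\hat\varphi\coloneqq\top\ltlS(\varphi\land\neg\ltlY\top).
\]
Since $\neg\ltlY\top$ holds only at time $0$, we have for every word $w$ and \emph{every} time $t$ that
\begin{equation}
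\label{eq:anchor}
(w,t)\models\hat\varphi \quad\text{iff}\quad w\models\varphi.
\end{equation}

\subsection{Valuations and Labellings}
List the propositions and temporal subformulae of $\hat\varphi$ as $\psi_1,\dots,\psi_n$, so that each comes after its own subformulae. Then $n\le|\varphi|+2$. A \emph{valuation} is a vector $v\in V\coloneqq\{0,1\}^n$, whose $i$-th bit we write $v(\psi_i)$. Evaluating the Boolean connectives extends $v$ to all subformulae of $\hat\varphi$. We order $V$ lexicographically: $v<v'$ if $v$ has $0$ at the first coordinate where the two differ.

\begin{definition}[One-step laws]
A valuation $v$ is \emph{initial} if $v(\ltlY\psi)=0$ and $v(\psi\ltlS\xi)=v(\xi)$ for all subformulae of $\hat\varphi$ of these forms. We write $v\xrightarrow{\sigma}v'$ if, for all subformulae of $\hat\varphi$ of the forms shown,
\begin{align*}
v(p)&=1 \text{ iff } p\in\sigma, \tag{P}\\
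v(\ltlX\psi)&=v'(\psi), \tag{X}\\
v(\psi\ltlU\xi)&=v(\xi)\lor\big(v(\psi)\land v'(\psi\ltlU\xi)\big), \tag{U}\\
v'(\ltlY\psi)&=v(\psi), \tag{Y}\\
v'(\psi\ltlS\xi)&=v'(\xi)\lor\big(v'(\psi)\land v(\psi\ltlS\xi)\big). \tag{S}
\end{align*}
\end{definition}

\begin{definition}[Labellings]
A \emph{labelling} of $w$ is an infinite sequence of valuations $\lambda=\lambda_0,\lambda_1,\dots$ such that $\lambda_0$ is initial and $\lambda_t\xrightarrow{\sigma_t}\lambda_{t+1}$ for all $t$. A \emph{partial labelling up to $t$} is a finite sequence $v_0,\dots,v_t$ such that $v_0$ is initial and $v_s\xrightarrow{\sigma_s}v_{s+1}$ for all $s<t$.
\end{definition}

The semantics obeys the one-step laws. Hence every word has the \emph{true labelling} $\tau$, in which $\tau_t(\psi)=1$ iff $(w,t)\models\psi$. It may have others as well, since nothing forces an ``until'' with value $1$ to be fulfilled.

\subsection{Reading a Prefix}
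Fix a word $w$. For a time $s$, let
\[
A_s\coloneqq\{\lambda_s\mid\lambda\text{ is a labelling of }w\}.
\]
This set depends on the whole of $w$, so an automaton can only approximate it. For $s\le t$, let
\begin{align*}
P_t&\coloneqq\{v_t\mid v_0,\dots,v_t\text{ is a partial labelling of }w\},\\
R_{s,t}&\coloneqq\{(v_s,v_t)\mid v_0,\dots,v_t\text{ is a partial labelling of }w\}.
\end{align*}
Thus $\dom R_{s,t}$ holds the candidates for position $s$ that have not been refuted by time $t$. We write $\cnt{R}\coloneqq|\dom R|$.

These objects can be updated one letter at a time. For $P\subseteq V$ and $R\subseteq V\times V$, define
\begin{align*}
P\cdot\sigma&\coloneqq\{v'\mid v\xrightarrow{\sigma}v'\text{ for some }v\in P\},\\
R\cdot\sigma&\coloneqq\{(u,v')\mid v\xrightarrow{\sigma}v'\text{ for some }(u,v)\in R\}.
\end{align*}
The set $P_0$ consists of the initial valuations, and directly from the definitions
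\begin{equation}
\label{eq:update}
P_{t+1}=P_t\cdot\sigma_t,\qquad R_{s,t+1}=R_{s,t}\cdot\sigma_t,\qquad R_{t,t}=\id(P_t)=\id(\ran R_{s,t}).
\end{equation}

\begin{lemma}
\label{lem:konig}
For every $s$ we have $A_s\subseteq\dom R_{s,t}$ for all $t\ge s$, with equality for almost all $t$.
\end{lemma}
\begin{proof}
Prefixes of labellings and of partial labellings are partial labellings. This gives the inclusion, and shows that the finite set $\dom R_{s,t}$ can only shrink as $t$ grows, so it is eventually constant. Let $u$ belong to it for all $t$. The partial labellings with $v_s=u$, together with their prefixes, form an infinite, finitely branching tree. By K\"onig's lemma there is a labelling $\lambda$ with $\lambda_s=u$.
\end{proof}

\section{From \texorpdfstring{\textsf{pLTL}}{pLTL} to LDBA}
\label{sec:ldba}
\subsection{The Limit Behavior of Labellings}
The next lemma takes the place of the fairness conditions.

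\begin{lemma}[Separation]
\label{lem:separation}
Let $\lambda\ne\lambda'$ be labellings of $w$. Then either $\lambda_t<\lambda'_t$ for almost all $t$, or $\lambda'_t<\lambda_t$ for almost all $t$. If $\lambda$ is the true labelling, the first alternative holds.
\end{lemma}
\begin{proof}
Let $i$ be least such that $\lambda_s(\psi_i)\ne\lambda'_s(\psi_i)$ for some $s$, and fix such an $s$. The operands of $\psi_i$ are Boolean combinations of earlier formulae in the list, so $\lambda$ and $\lambda'$ agree on them at all times. The values of a proposition are determined by $w$. The values of $\ltlX\psi$, $\ltlY\psi$ and $\psi\ltlS\xi$ are determined by those of their operands, through (X), (Y), (S) and initiality, in the last case by induction on time. Hence $\psi_i$ has the form $\psi\ltlU\xi$.

Suppose that the two labellings disagree on $\psi_i$ at time $t$. By (U), they both give $\psi$ the value $1$ and $\xi$ the value $0$ at $t$. Then (U) says that each of them keeps its value of $\psi_i$ at $t+1$, so they disagree there too. By induction, for all $t\ge s$,
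\[
\lambda_t(\xi)=\lambda'_t(\xi)=0,\qquad \lambda_t(\psi_i)=\lambda_s(\psi_i),\qquad \lambda'_t(\psi_i)=\lambda'_s(\psi_i).
\]
So for all $t\ge s$ the valuations $\lambda_t$ and $\lambda'_t$ first differ at coordinate $i$, always in the same direction. If $\lambda$ is the true labelling, then $\xi$ is false from $s$ on. Hence $\lambda_s(\psi\ltlU\xi)=0$, and $\lambda$ is the smaller one.
\end{proof}

Let $m$ denote the number of labellings of $w$. Clearly $|A_s|\le m$ for every $s$. We call a time $s$ \emph{stable} if $|A_s|=m$ and $\min A_s=\tau_s$.

\begin{corollary}
\label{cor:stable}
We have $1\le m\le 2^n$, and almost all times are stable.
\end{corollary}
\begin{proof}
The true labelling exists, so $m\ge1$. By Lemma~\ref{lem:separation}, any finitely many distinct labellings have pairwise distinct valuations at almost all times, so $m\le|V|=2^n$. Now apply the lemma to each of the finitely many pairs of labellings.
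\end{proof}

\begin{example}
Let $\varphi=\ltlG\ltlF p=\neg\ltlF\neg\ltlF p$, and record only the values of the pair $(\ltlF p,\ \ltlF\neg\ltlF p)$. If $p$ holds infinitely often there are two labellings, constantly $(1,0)$ and constantly $(1,1)$, and the first is true. Otherwise there are three, which eventually take the values $(0,1)$, $(1,0)$ and $(1,1)$, and again the first is true. Up to the last occurrence of $p$, however, the true labelling takes the value $(1,1)$ and is not the least.
\end{example}

\subsection{The Idea Behind the Construction}
Let $s$ be stable. By~\eqref{eq:anchor}, the value that $\min A_s$ gives to $\hat\varphi$ tells us whether $w\models\varphi$. By Lemma~\ref{lem:konig}, the set $\dom R_{s,t}$ shrinks to $A_s$, and it has arrived exactly when it has $m$ elements. An automaton that knows $m$ can wait for this moment. It cannot tell whether $s$ was stable, so it repeats the experiment forever, and almost all of its answers are right. If it uses a number smaller than $m$, one of its experiments never ends.

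\subsection{The Monitors}
\begin{definition}[Monitors]
Let $j\in\mathbb{N}$. The \emph{$j$-monitor} has the relations $T\subseteq V\times V$ as states. It \emph{fires} in $T$ if $\cnt{T}\le j$, and its transition function is
\[
\step_j(T,\sigma)\coloneqq
\begin{cases}
\id(\ran T)\cdot\sigma & (\cnt{T}\le j)\\
T\cdot\sigma & (\text{otherwise}).
\end{cases}
\]
A relation $T$ is \emph{positive} if it is non-empty and $\min(\dom T)$ gives $\hat\varphi$ the value $1$.
\end{definition}

\begin{lemma}
\label{lem:monitor}
Start the $j$-monitor at a time $t_0$ in a state $T_{t_0}=R_{s_0,t_0}$, where $s_0\le t_0$, and let $T_{t+1}=\step_j(T_t,\sigma_t)$ for $t\ge t_0$. Then
\begin{enumerate}
\item The monitor fires infinitely often iff $j\ge m$.
\item If $j=m$, then for almost all firing times $t$, the relation $T_t$ is positive iff $w\models\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:update} we have $T_t=R_{s(t),t}$, where $s(t)$ is the last firing time before $t$, or $s_0$ if there is none.

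Suppose that the monitor fires finitely often. Then $s(t)$ is eventually a constant $s$, and for large $t$ Lemma~\ref{lem:konig} gives $j<\cnt{T_t}=|A_s|\le m$.

Suppose that it fires infinitely often. Then $s(t)$ tends to infinity, so by Corollary~\ref{cor:stable} it is stable for almost all firing times $t$. At such a time $A_{s(t)}\subseteq\dom T_t$ by Lemma~\ref{lem:konig}, and so
\[
m=|A_{s(t)}|\le\cnt{T_t}\le j.
\]
This completes the proof of the first claim. If $j=m$, these inequalities force $\dom T_t=A_{s(t)}$, whose least element is $\tau_{s(t)}$. The second claim now follows from~\eqref{eq:anchor}.
\end{proof}

\subsection{Constructing the LDBA}
The LDBA follows the sets $P_t$ until it jumps, at a time $r$ of its choice. From then on it keeps the relation $R_{r,t}$, and runs a monitor that uses $\cnt{R_{r,t}}$ as its estimate of $m$. Formally, $\mathcal{A}_{LDBA}(\varphi)=(Q_{nd}\cup Q_d,P_0,\delta,\alpha)$, where
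\begin{align*}
Q_{nd}&\coloneqq\mathcal{P}(V), &
\delta(P,\sigma)&\coloneqq\big\{P\cdot\sigma,\ \langle\id(P\cdot\sigma),\id(P\cdot\sigma)\rangle\big\},\\
Q_d&\coloneqq\mathcal{P}(V\times V)^2, &
\delta(\langle R,T\rangle,\sigma)&\coloneqq\big\{\langle R\cdot\sigma,\ \step_{\cnt{R}}(T,\sigma)\rangle\big\},
\end{align*}
and
\[
\alpha\coloneqq\{\langle R,T\rangle\mid\cnt{T}\le\cnt{R}\text{ and }T\text{ is positive}\}.
\]

\begin{theorem}
\label{thm:ldba}
For every \textsf{pLTL} formula $\varphi$, the automaton $\mathcal{A}_{LDBA}(\varphi)$ is an initial-deterministic LDBA with language $\mathcal{L}(\varphi)$. It has $2^{2^n}+2^{2\cdot4^n}$ states, where $n\le|\varphi|+2$, and the translation is incremental.
\end{theorem}
\begin{proof}
Everything but the language can be read off the definition. Fix a word $w$. A run that stays in $Q_{nd}$ is not accepting, and for each $r\ge1$ there is exactly one run that enters $Q_d$ at time $r$. By~\eqref{eq:update}, its state at a time $t\ge r$ is $\langle R_{r,t},T_t\rangle$, where $T_t=R_{s,t}$ for some $s\le t$.

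Let $j\coloneqq|A_r|\le m$. By Lemma~\ref{lem:konig} there is a time $t_0$ from which on $\cnt{R_{r,t}}=j$. From $t_0$ on, the second component therefore behaves as the $j$-monitor, and the state is accepting exactly when this monitor fires in a positive relation. By Lemma~\ref{lem:monitor}, this happens finitely often if $j<m$. If $j=m$, it happens infinitely often iff $w\models\varphi$.

So the run is accepting iff $|A_r|=m$ and $w\models\varphi$. By Corollary~\ref{cor:stable}, almost all $r$ satisfy $|A_r|=m$. Hence $w$ is accepted iff $w\models\varphi$.
\end{proof}

\section{From \texorpdfstring{\textsf{pLTL}}{pLTL} to DPA}
\label{sec:dpa}
By Lemma~\ref{lem:monitor}, the number $m$ is the least $j$ for which the $j$-monitor fires infinitely often. This is already a parity condition, so it suffices to run the monitors for all $j\in[2^n]$ independently. Let $\mathcal{A}_{DPA}(\varphi)$ have the states $\mathcal{P}(V\times V)^{2^n}$, the initial state $\langle\id(P_0),\dots,\id(P_0)\rangle$, and the transitions
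\[
\langle T^1,\dots,T^{2^n}\rangle\ \xrightarrow{\ \sigma\ }\ \langle\step_1(T^1,\sigma),\dots,\step_{2^n}(T^{2^n},\sigma)\rangle.
\]
To define the priority of a state, let $j$ be least such that $\cnt{T^j}\le j$. Such a $j$ exists, since $2^n$ always qualifies. The priority is $2j$ if $T^j$ is positive, and $2j+1$ otherwise.

\begin{theorem}
\label{thm:dpa}
For every \textsf{pLTL} formula $\varphi$, the automaton $\mathcal{A}_{DPA}(\varphi)$ is a DPA with language $\mathcal{L}(\varphi)$. It has $2^{8^n}$ states and at most $2^{n+1}$ priorities, where $n\le|\varphi|+2$, and the translation is incremental.
\end{theorem}
\begin{proof}
Again only the language needs an argument. Fix a word $w$, and recall that $m\in[2^n]$ by Corollary~\ref{cor:stable}. Every monitor starts in $\id(P_0)=R_{0,0}$, so Lemma~\ref{lem:monitor} applies. The monitors with $j<m$ eventually stop firing, while the $m$-monitor fires infinitely often. From some time on, the priority is therefore $2m$ or $2m+1$ when the $m$-monitor fires, and larger when it does not. At almost all of these firings, the priority is $2m$ iff $w\models\varphi$. Hence the least priority seen infinitely often is even iff $w\models\varphi$.
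\end{proof}

\begin{remark}
A state of either automaton is a string of $2^{\mathcal{O}(n)}$ bits, and its successors under a letter are found by testing $v\xrightarrow{\sigma}v'$ for $2^{\mathcal{O}(n)}$ pairs of valuations. Nothing needs to be built in advance.
\end{remark}

\begin{remark}
Only $2^{\mathcal{O}(n2^n)}$ states of the LDBA and $2^{\mathcal{O}(n4^n)}$ states of the DPA are reachable. The reason is the property used in~\cite{es,ms08}: two partial labellings of $w$ up to $t$ that end in the same valuation are equal. Indeed, if they differed, then as in Lemma~\ref{lem:separation} the first $\psi_i$ on which they disagree would be an ``until'', and the disagreement would persist up to $t$. So each $R_{s,t}$ is the converse of a partial function on $V$, and there are $(2^n+1)^{2^n}$ such functions.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We have given incremental translations from \textsf{pLTL} to LDBA and DPA of at most doubly exponential size. The logic enters the correctness proof through the separation lemma, where past operators cause no difficulty because their values are determined by those of their operands. Both automata are then assembled from one kind of monitor, and the only guess the LDBA makes is the time of its jump.

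The constructions were chosen for the brevity of their proofs, and we make no claim about their size in practice. The translations of~\cite{eks,alp,lp} label states with formulae, which tools can simplify and use to guide a search. It would be interesting to know whether the counting argument can be carried out on such states.

\end{document}
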